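# Distributed Protocols with Random Approximate Projections of Non-vanishing Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a network whose agents each know a convex body only through approximate projections in the sense of Lou, Hong and Wang. These are visible boundary points whose bearing is within an angle $\theta$ of the bearing of the nearest point. Against worst-case errors, exact convergence requires $\theta$ to vanish. We ask what happens when $\theta$ is fixed and the visible point is drawn at random. In the nonempty intersection case, we prove that a range-dependent gain gives almost sure convergence on all instances if and only if it is nonincreasing. Thus the usual pull towards the sampled point fails for every $\theta>0$, while a pull of unit length succeeds even with no control of the angle. In the empty intersection case, we determine the exact approximation ratio of the unit pull for the sum of distances in every dimension; in $\mathbb R^3$ it is $1/\cos\theta$. Moreover, taking range and bearing from independent samples gives a constant-factor guarantee for the sum of squared distances, and exact convergence with a constant stepsize when the bodies meet.

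## 1 Introduction

Many distributed tasks ask a network to agree on a point that lies in, or close to, several convex sets, each known to one agent. When the sets meet, this is the convex intersection problem (CIP). It was solved by projected consensus in discrete time in [3] and in continuous time in [4]. When the sets may not meet, one minimizes the sum of squared distances, which is the shortest distance optimization problem (SDOP) of [1], or the sum of distances [5].

Angle errors in the projections were studied in [2]. Lou, Hong and Wang [1] then let each agent obtain a visible point of the surface of its set, with bearing error at most $\theta_t$. Their convergence theorems assume $\int\alpha_t\tan\theta_t\,dt<\infty$, where $\alpha_t$ is the stepsize. For a constant angle they give error bounds under additional regularity assumptions. Some decay of the angle is unavoidable in the worst case. Take the unit discs centered at $(\pm1,0)$ and start both agents on the line at height $\sin\theta$. A horizontal bearing is then always admissible, so the agents need never leave that line.

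Random errors are known to be harmless when their bias is summable against the stepsize [6], and randomized projection methods such as [7, 8] project exactly onto a randomly chosen set. These results do not cover a random visible point, whose bias persists even if the pointing error is rotationally symmetric. Rays that miss the set are lost, and rays aimed where the surface falls away travel farther. General principles for stochastic iterations [9, 10] assume, in one form or another, that the mean step points towards the solutions. Whether a random visible point has this property is a geometric question that, to our knowledge, has not been asked.

The aim of this paper is to decide whether random angle errors have to vanish. We obtain three results.

- For every fixed angle, we characterize the range-dependent gains that solve CIP almost surely: they are exactly the nonincreasing ones. The positive part needs neither smooth boundaries nor any regularity of the intersection, and it allows a uniformly random visible direction. The negative part includes the sampled version of the protocol of [1].
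- For the unit gain, we find the exact worst-case ratio between the attained and the optimal sum of distances. It depends only on the dimension and the angle.
- If range and bearing come from independent samples, SDOP is solved within a factor independent of the sets and the network. CIP is then solved exactly with both the stepsize and the angle held constant.

The stochastic arguments are standard [9, 13], as is the use of weighted averages for directed graphs [12]. The reflection in Theorem 4.1 is in the spirit of Alexandrov's moving planes, as applied to convex bodies in [11]. We do not claim its simplest case, that the centroid of a convex cone lies in the dual cone.

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 studies the mean input and gives the basic estimates. Sections 5 and 6 treat nonempty and empty intersections, and Section 7 treats constant stepsizes. Examples and conclusions are in Sections 8 and 9.

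*Notations:* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of $\mathbb R^m$, $m\ge2$; $e_1,\dots,e_m$ is the standard basis; $P_K$ is the projection onto $K$ and $|x|_K=|x-P_K(x)|$; $\angle(u,v)$ is the angle between two vectors; $du$ is surface measure on the unit sphere; $t_+=\max\{t,0\}$.

## 2 Preliminaries

### 2.1 Graph Theory

The agents $1,\dots,n$, $n\geq 2$, communicate over a deterministic, piecewise constant directed graph $\mathcal G(t)$ with dwell time $\tau>0$. Agent $i$ receives the states of the agents in $\mathcal N_i(t)$. The graph is *uniformly jointly strongly connected* (UJSC) if, for some $T>0$, its union over every interval $[t,t+T)$ is strongly connected.

### 2.2 Convex Analysis

A *convex body* is a compact convex set with nonempty interior. It is *smooth* if its boundary is $C^\infty$. Every convex body is a Hausdorff limit of smooth ones that contain it in their interiors [14].

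Let $K$ be a convex body and $x\notin K$. The exact bearing $\nu=(P_K(x)-x)/|x|_K$ satisfies
$$\langle \nu,z-x\rangle\ge |x|_K\qquad(z\in K).\tag{1}$$
Let $C$ be the set of unit vectors $u$ for which the ray $x+\mathbb R_+u$ meets $K$. It is compact and spherically convex, and by (1) it lies in the open hemisphere about $\nu$. The *range* in direction $u\in C$ is $r(u)=\min\{r>0:x+ru\in K\}$.

If $a_1y_1,a_2y_2\in K-x$ and $a_1,a_2,t_1,t_2>0$, then convexity gives
$$\frac{t_1y_1+t_2y_2}{t_1/a_1+t_2/a_2}\in K-x.\tag{2}$$

### 2.3 Consensus and Supermartingales

Let $\Phi(t,s)$ be the transition matrix of $\dot z_i=\sum_{j\in\mathcal N_i(t)}(z_j-z_i)$. It is row stochastic, and $\Phi(t,s)\ge e^{-(n-1)(t-s)}I$ entrywise.

**Lemma 2.1.** *If the graph is UJSC, there are probability vectors $p(s)$ and constants $\delta,B>0$, $\lambda\in(0,1)$, with the constants depending only on $n,T,\tau$, such that for $t\ge s$*
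$$p_j(s)\ge\delta,\qquad p(s)^T=p(t)^T\Phi(t,s),\qquad|\Phi_{ij}(t,s)-p_j(s)|\le B\lambda^{t-s}.$$
*For undirected graphs, $p_j\equiv1/n$.*

*Proof.* Put $T_1=T+2\tau$. In any interval of length $T_1$, the arcs present for time at least $\tau$ form a strongly connected graph, with adjacency matrix $A$ say. The Peano–Baker series gives $\Phi(s+T_1,s)\ge e^{-(n-1)T_1}(I+\tau A)$. A product of $n-1$ such transition matrices has all entries at least some $\delta>0$, so it contracts the oscillation of a vector by the factor $1-\delta$. Hence column $j$ of $\Phi(t,s)$ tends exponentially to a constant $p_j(s)\ge\delta$. The identity follows from the semigroup property. For undirected graphs, $\Phi$ is doubly stochastic. $\square$

**Lemma 2.2** (Robbins–Siegmund [13]). *Let $Z_k,a_k,b_k\ge0$ be adapted to a filtration $(\mathcal F_k)$. Suppose $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k-a_k+b_k$ and $\sum b_k<\infty$ almost surely. Then almost surely $Z_k$ converges and $\sum a_k<\infty$.*

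## 3 Random Approximate Projection and Problem Formulation

Agent $i$ is associated with a set $X_i\subset\mathbb R^m$. Write
$$X_0=\bigcap_{i=1}^nX_i,\qquad f_1(x)=\sum_{i=1}^n|x|_{X_i},\qquad f_2(x)=\sum_{i=1}^n|x|^2_{X_i}.$$
We use the following assumptions.

**A1** (Connectivity) The graph is UJSC.

**A2** (Convex Sets) Each $X_i$ is a convex body.

**A3** (Error Law) $0<\theta\le\pi/2$, and $q:[0,\theta]\to(0,\infty)$ is continuous and nonincreasing.

For $x\notin K$, let $D=\{u\in C:\angle(u,\nu)\le\theta\}$. This set is compact and spherically convex, and it is the closure of its interior in the sphere. For $\theta<\pi/2$, the approximate projection of [1] is the set $\{x+r(u)u:u\in D\}$.

**Definition 3.1.** A *random approximate projection* of $x$ onto $K$ is a point $x+r(u)u$ whose bearing $u$ has density proportional to $q(\angle(u,\nu))$ on $D$.

**Remark 3.1.** This is the point found by a range finder with a symmetric, unimodal pointing error that fires until it hits $K$. If $\theta=\pi/2$ and $q\equiv1$, then $u$ is uniform on $C$, and the sampling uses no information about $P_K(x)$.

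The agents sample at integer times and hold their inputs:
$$\dot x_i(t)=\sum_{j\in\mathcal N_i(t)}(x_j(t)-x_i(t))+\alpha_kv_{i,k},\qquad k\le t<k+1.\tag{3}$$
The initial states and the stepsizes $\alpha_k>0$ are deterministic. Let $\mathcal F_k$ be the history before the samples at time $k$, let $\mathbb E_k$ be expectation given $\mathcal F_k$, and put $d_{i,k}=|x_i(k)|_{X_i}$.

If $d_{i,k}=0$, then $v_{i,k}=0$. Otherwise $v_{i,k}=g_{i,k}u_{i,k}$, where, given $\mathcal F_k$, the bearing $u_{i,k}$ has the law of Definition 3.1 for $x_i(k)$ and $X_i$. We consider two kinds of gains.

**Definition 3.2.** A *range gain* is $g_{i,k}=\rho(r(u_{i,k}))$, where $\rho$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. A *decoupled gain with constant $\Gamma\ge1$* is conditionally independent of $u_{i,k}$ given $\mathcal F_k$ and satisfies
$$d_{i,k}\le g_{i,k}\le d_{i,k}+\operatorname{diam}X_i,\qquad \mathbb E_kg_{i,k}^2\le\Gamma^2d_{i,k}^2 .$$

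The choice $\rho(r)=r$ gives the sampled version of the protocol of [1]. The choice $\rho\equiv1$ uses only the bearing. The exact distance, if it is available, is a decoupled gain with $\Gamma=1$. The next lemma, proved in the Appendix, builds a decoupled gain from approximate projections alone.

**Lemma 3.1.** *Let $q\equiv1$ and $\theta<\pi/2$. The smallest range among three further independent samples is a decoupled gain with $\Gamma=\sqrt3\,(m-1)/\cos\theta$.*

**Definition 3.3.** System (3) *solves CIP* if, for every initial condition, almost surely all $x_i(t)$ converge to one common point of $X_0$.

Except in Section 7, our theorems use stepsizes with
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{4}$$

## 4 Discussions on the Mean Input and Boundedness

### 4.1 Direction of the Mean Input

For a range gain, define the mean input $F_K(x)=\mathbb E[\rho(r(u))u]$ for $x\notin K$, and set $F_K=0$ on $K$.

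**Theorem 4.1.** *Suppose A3 holds.*

*(i) If $\rho$ is nonincreasing, then $\langle F_K(x),z-x\rangle>0$ for every convex body $K$, every $x\notin K$ and every $z\in K$.*

*(ii) If $\rho$ is not nonincreasing and $\theta<\pi/2$, then $\langle F_K(x),z-x\rangle<0$ for some smooth convex body $K$, some $x\notin K$ and some $z\in\operatorname{int}K$.*

For the mean bearing, (i) has a sharp quantitative form. Define
$$\Lambda_2(\theta)=\sup_{0<\gamma<\theta}\frac{(\theta+\gamma)\cos\gamma}{\sin(\theta+\gamma)},\qquad
\Lambda_m(\theta)=\frac{\int_0^\theta\cos^{m-2}t\,dt}{\sin\theta\,\cos^{m-2}\theta}\quad(m\ge3),\tag{5}$$
and abbreviate $\Lambda=\Lambda_m(\theta)$.

**Theorem 4.2.** *Let $q\equiv1$ and $0<\theta<\pi/2$. For every convex body $K\subset\mathbb R^m$, every $x\notin K$ and every $z\in K$,*
$$\langle\mathbb Eu,z-x\rangle\ge|x|_K/\Lambda .$$
*No smaller positive constant can replace $\Lambda$.*

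Since $|\mathbb Eu|\le1$, applying this at $P_K(z)$ gives
$$\langle\mathbb Eu,z-x\rangle\ge|x|_K/\Lambda-|z|_K\qquad(z\in\mathbb R^m).\tag{6}$$

Theorem 4.2 and the following lemma are proved in the Appendix.

**Lemma 4.1.** *The map $(K,x)\mapsto F_K(x)$ is continuous on $\{x\notin K\}$, with the Hausdorff metric on convex bodies.*

*Proof of Theorem 4.1.* We take $x=0$.

(i) Let $w=z/|z|$, and let $u^*=u-2\langle u,w\rangle w$ be the mirror image of $u$ in $w^\perp$. Put $G(u)=q(\angle(u,\nu))\rho(r(u))$ on $D$, and $G=0$ elsewhere.

Suppose $u\in D$ and $t=-2\langle u,w\rangle>0$, so that $u^*=u+tw$. By (2), $u^*\in C$ and
$$\frac1{r(u^*)}\ge\frac1{r(u)}+\frac t{|z|}.$$
By (1), $\langle u^*,\nu\rangle>\langle u,\nu\rangle$. The mirror image therefore has both a shorter range and a smaller angle, so $G(u^*)\ge G(u)$. Hence
$$\int\langle u,w\rangle G(u)\,du=\int_{\langle u,w\rangle>0}\langle u,w\rangle\big(G(u)-G(u^*)\big)\,du\tag{7}$$
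has a nonnegative integrand on the right.

For strictness, let $u_0$ maximize $\langle\cdot,w\rangle$ on $D$. Then $\langle u_0,w\rangle\ge\langle\nu,w\rangle>0$. If $u_0=w$, then $u_0^*=-w\notin C$. Otherwise $\angle(u_0,\nu)=\theta$, because the arc from $u_0$ to $w$ lies in $C$ and increases $\langle\cdot,w\rangle$. In that case $\angle(u_0^*,\nu)>\theta$.

In both cases $u_0^*\notin D$. Since $D$ is the closure of its interior, the integrand is positive on an open subset of $D$ near $u_0$. Thus (7) is positive, and it is a positive multiple of $\langle F_K(0),z\rangle$.

(ii) Choose $0<a_0<b$ with $\rho(a_0)<\rho(b)$. Let $a$ be the last point of $[a_0,b]$ at which $\rho\le\rho(a_0)$. Then $a<b$ and $\rho>\rho(a)$ on $(a,b]$. Put $d=a\cos\theta$ and $c=1-a/b$. For $0<\eta<\tan\theta$ and $R>b$, let
$$K=\Big\{y:\ y_1\ge d,\quad y_1+\frac c\eta\big(y_2+(\tan\theta-\eta)y_1\big)\ge d,\quad|y|\le R\Big\}.$$
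Then $P_K(0)=de_1$. For $\angle(u,e_1)\le\theta$,
$$r(u)=\frac d{u_1(1-c\,\zeta(u))}\le b,\qquad\zeta(u)=\frac{(-u_2/u_1-\tan\theta+\eta)_+}{\eta}\in[0,1].$$
So $D$ is the whole cap, and $F_K(0)$ does not depend on $R$.

By symmetry, $\int_Dq(\angle(u,e_1))\,u_2\,\rho(d/u_1)\,du=0$. Hence $\langle F_K(0),e_2\rangle$ is a positive multiple of
$$\int_{S}q(\angle(u,e_1))\,u_2\,\big[\rho(r(u))-\rho(d/u_1)\big]\,du,\qquad S=\{u\in D:\zeta(u)>0\}.$$
As $\eta\to0$, the set $S$ shrinks to $\bar u=\cos\theta\,e_1-\sin\theta\,e_2$. Uniformly on $S$, the integrand equals
$$-q(\theta)\sin\theta\,\Big[\rho\Big(\frac a{1-c\zeta}\Big)-\rho(a)\Big]+o(1).$$
The bracket is nonnegative. Where $\zeta\ge1/2$, it is at least a positive constant independent of $\eta$.

In the chart $u\mapsto u/u_1$, the set $S$ is convex and $\zeta$ is affine on it, with $\zeta(\bar u)=1$. So $\{\zeta\ge1/2\}$ contains the copy of $S$ scaled by $1/2$ about $\bar u$. It therefore carries at least a fraction $2^{1-m}-o(1)$ of the measure of $S$. It follows that $\langle F_K(0),e_2\rangle<0$ for small $\eta$.

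Now take $z=de_1+Le_2$ with $L$ large, and $R\ge|z|$. Then $z\in K$ and $\langle F_K(0),z\rangle<0$. By Lemma 4.1, we may replace $K$ by a slightly larger smooth body. $\square$

### 4.2 Boundedness and the Network Average

**Lemma 4.2.** *Suppose A2 holds, $\alpha_k\to0$, and $g_{i,k}\le r(u_{i,k})+b$ for a constant $b\geq 0$. Then the states $x_i(k)$ are bounded by a deterministic constant.*

*Proof.* Write $v_{i,k}=\mu_i(z_i-x_i(k))$ with $\mu_i\in[0,1]$ and $|z_i|_{X_i}\le b$. Let $M=\operatorname{diag}(\mu_i)$ and $\Psi=\int_k^{k+1}\Phi(k+1,s)\,ds$. In stacked form,
$$x(k+1)=\big(\Phi(k+1,k)-\alpha_k\Psi M\big)x(k)+\alpha_k\Psi Mz.$$
From $\Phi(k+1,k)=\Phi(k+1,s)\Phi(s,k)$ we get $\Phi(k+1,k)\ge e^{-(n-1)}\Psi$. So once $\alpha_k\le e^{-(n-1)}$, each new state is a convex combination of old states and points $z_j$. The finitely many earlier steps have deterministic bounds. $\square$

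Define
$$y_k=\sum_ip_i(k)x_i(k),\quad H_k=\max_i|x_i(k)-y_k|,\quad V_k=\sum_i|v_{i,k}|,\quad p_{i,k}=\int_k^{k+1}p_i(s)\,ds.$$

**Lemma 4.3.** *Suppose A1 holds, and let $\varepsilon_k=H_k^2+2\alpha_k^2V_k^2$. For every $z\in\mathbb R^m$,*
$$|y_{k+1}-z|^2\le|y_k-z|^2-2\alpha_k\sum_ip_{i,k}\langle v_{i,k},z-x_i(k)\rangle+\varepsilon_k,\tag{8}$$
$$\sum_{k\le N}\varepsilon_k\le C_0+C_1\sum_{k\le N}\alpha_k^2V_k^2.\tag{9}$$
*Here $C_0$ is deterministic and $C_1=2+2B^2/(1-\lambda)^2$.*

*Proof.* Variation of constants and Lemma 2.1 give $y_{k+1}=y_k+\alpha_k\sum_ip_{i,k}v_{i,k}$ and
$$H_k\le B\lambda^k\sum_j|x_j(0)|+B\sum_{l<k}\lambda^{k-1-l}\alpha_lV_l.$$
Expanding $|y_{k+1}-z|^2$ and using $2\alpha_kH_kV_k\le H_k^2+\alpha_k^2V_k^2$ gives (8). Young's convolution inequality gives (9). $\square$

### 4.3 Trapping of the Network

The next lemma turns a badly directed mean input into a failure of the whole network.

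**Lemma 4.4.** *Suppose A3 holds with $\theta<\pi/2$. Fix a range gain and stepsizes with $\sum\alpha_k^2<\infty$. Let $K_1,\dots,K_J$ be convex bodies not containing $0$, and suppose*
$$\sum_{j=1}^J\langle F_{K_j}(0),z\rangle<0 .$$
*For each $\varepsilon>0$, one can add finitely many agents, with smooth bodies containing $z$ in their interiors, so that the following holds. On the complete graph with all initial states $0$, with probability at least $1-\varepsilon$, we have $|x_i(k)|\le\varepsilon$ for all $i,k$.*

*Proof.* Choose coordinates with $z=-|z|e_1$. By Lemma 4.1, there is a cube $Q=[-5h,5h]^m$, contained in the $\varepsilon$-ball and disjoint from all $K_j$, such that
$$\sum_j\langle F_{K_j}(x_j),e_1\rangle>0\qquad\text{for all }x_1,\dots,x_J\in Q.\tag{10}$$

For each $a\in\{e_1,\pm e_2,\dots,\pm e_m\}$, define a wall
$$W_a=\{x:\langle a,x\rangle+\chi(|x|^2)\le h\}.$$
Here $\chi\not\equiv0$ is smooth, convex and nondecreasing, and vanishes on $[0,R^2]$. For large $R$, the wall is a smooth body with $z$ in its interior. Since $\theta<\pi/2$, all rays sampled from $Q$ hit its flat part. By symmetry,
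$$F_{W_a}(x)=-\varphi(\langle a,x\rangle-h)\,a\qquad(x\in Q),$$
where $\varphi$ vanishes on $(-\infty,0]$ and is continuous and positive on $(0,\infty)$.

Add $N$ copies of each wall, with $N\min_{[h,4h]}\varphi>\sum_j\max_Q|F_{K_j}|$. Let $n_1$ be the number of agents so far, and let $G$ bound their gains at points of $Q$. Finally, add $n-n_1$ idle agents whose body is a large ball containing $Q$ and $z$. With $\alpha^*=\sup_k\alpha_k$, take $n$ so large that $n_1\alpha^*G/n\le h/2$.

On the complete graph, the average $y(t)$ satisfies
$$\frac d{dt}(x_i-y)=-n(x_i-y)+\alpha_k\Big(v_{i,k}-\frac1n\sum_jv_{j,k}\Big).$$
Let $\kappa$ be the first $k$ with $y_k\notin[-4h,4h]^m$. By induction, for $k<\kappa$ we have $H_k\le2\alpha^*G/n\le h/2$, all $x_i(k)\in Q$, and $|y_{k+1}-y_k|\le h/2$.

Moreover, for each $a\in\{\pm e_1,\dots,\pm e_m\}$,
$$k<\kappa\ \text{ and }\ \langle a,y_k\rangle\ge3h\quad\Longrightarrow\quad\langle a,\mathbb E_k(y_{k+1}-y_k)\rangle\le0.\tag{11}$$
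Indeed, the opposite wall, if there is one, is inactive, and the walls in other coordinates contribute nothing in direction $a$. So (11) follows from (10) if $a=-e_1$, and from the choice of $N$ otherwise.

The martingale $M_k=\sum_{l<\min(k,\kappa)}(y_{l+1}-\mathbb E_ly_{l+1})$ satisfies $\mathbb E|M_k|^2\le(n_1G/n)^2\sum_l\alpha_l^2$. For large $n$, Doob's inequality gives $\sup_k|M_k|\le h/4$ with probability at least $1-\varepsilon$.

On this event, suppose $\kappa<\infty$. Choose $a$ with $\langle a,y_\kappa\rangle>4h$, and let $l<\kappa$ be the last index with $\langle a,y_l\rangle<3h$. By (11),
$$\langle a,y_\kappa\rangle\le\langle a,y_{l+1}\rangle+|M_\kappa-M_{l+1}|<3h+\frac h2+\frac h2,$$
a contradiction. So $\kappa=\infty$, and all $x_i(k)$ remain in $Q$. $\square$

## 5 Nonempty Intersection Case

**Theorem 5.1.** *Fix $m\ge2$, an error law satisfying A3, a range gain $\rho$, and stepsizes satisfying (4).*

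*(i) If $\rho$ is nonincreasing, then (3) solves CIP whenever A1 and A2 hold and $X_0\ne\emptyset$.*

*(ii) Suppose $\rho$ is not nonincreasing and $\theta<\pi/2$. For every $\varepsilon>0$, there are smooth convex bodies with a common interior point, and an initial condition, such that on the complete graph*
$$\mathbb P\Big(\inf_{i,k}|x_i(k)|_{X_0}>0\Big)\ge1-\varepsilon .$$

**Remark 5.1.** There is no critical angle in Theorem 5.1. The gain $\rho(r)=r$ fails on some instance however small $\theta$ is, and the gain $\rho\equiv1$ succeeds even at $\theta=\pi/2$. Part (ii) is consistent with [1], where the errors are integrable against the stepsize. The number of agents in (ii) depends on the data.

We first give a convergence criterion that will also be used in Section 7.

**Lemma 5.1.** *Suppose A1 and A2 hold, $X_0\ne\emptyset$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2\mathbb EV_k^2<\infty$. Suppose that for all $z\in X_0$ and all $i,k$,*
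$$\langle\mathbb E_kv_{i,k},z-x_i(k)\rangle\ge\psi_{i,z}(x_i(k)),$$
*where $\psi_{i,z}\ge0$ is bounded away from zero on each compact set disjoint from $X_i$. Then almost surely all agents converge to a common point of $X_0$.*

*Proof.* By (9), $\sum\mathbb E\varepsilon_k<\infty$. In particular, $H_k\to0$ and $\alpha_kV_k\to0$ almost surely. Take conditional expectations in (8) and apply Lemma 2.2. For each $z\in X_0$, almost surely $|y_k-z|$ converges and
$$\sum_k\alpha_k\sum_i\psi_{i,z}(x_i(k))<\infty.$$
Using a countable dense subset of $X_0$, we see that almost surely $|y_k-z|$ converges for all $z\in X_0$ at once.

Fix one $z$. Since $\sum\alpha_k=\infty$ and $(y_k)$ is bounded, there is a subsequence along which $\sum_i\psi_{i,z}(x_i(k))\to0$ and $y_k$ tends to some $\bar z$. Along it every $x_i(k)$ tends to $\bar z$, so the hypothesis on $\psi_{i,z}$ forces $\bar z\in X_0$. Then $|y_k-\bar z|$ converges, and its limit must be zero. Finally, for $k\le t\le k+1$,
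$$|x_i(t)-\bar z|\le|y_k-\bar z|+H_k+\alpha_kV_k\to0.\qquad\square$$

*Proof of Theorem 5.1.* (i) We have $V_k\le n\rho(0)$. The function $\psi_{i,z}(x)=\langle F_{X_i}(x),z-x\rangle$ vanishes on $X_i$. Outside $X_i$, it is positive by Theorem 4.1(i) and continuous by Lemma 4.1. So Lemma 5.1 applies.

(ii) Take $K$, $z$ and $x=0$ from Theorem 4.1(ii). We may assume $\varepsilon<|0|_K$. Apply Lemma 4.4 with $J=1$. All the bodies contain $z$ in their interiors. With probability at least $1-\varepsilon$, all $x_i(k)$ stay at distance at least $|0|_K-\varepsilon$ from $K\supset X_0$. $\square$

## 6 Empty Intersection Case

In this section $X_0$ may be empty, and the graphs are undirected, as in the corresponding theorem of [1]. Agent $j$ reports its own running average
$$\hat x_j(N)=\frac{\sum_{k\le N}\alpha_kx_j(k)}{\sum_{k\le N}\alpha_k}.$$

**Theorem 6.1.** *Suppose A1, A2 and (4) hold, the graphs are undirected, $q\equiv1$ and $0<\theta<\pi/2$. With the unit gain $\rho\equiv1$, almost surely*
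$$\limsup_{N\to\infty}f_1(\hat x_j(N))\le\Lambda_m(\theta)\min f_1\qquad(j=1,\dots,n).$$
*The constant is optimal for every $m$, every $\theta$ and every such stepsize sequence. That is, for $0<\Lambda'<\Lambda_m(\theta)$ and $\varepsilon>0$, there is an instance with smooth bodies and $X_0=\emptyset$ in which $\liminf_N f_1(\hat x_j(N))>\Lambda'\min f_1$ with probability at least $1-\varepsilon$.*

**Theorem 6.2.** *Under the same assumptions, a decoupled gain with constant $\Gamma$ gives almost surely*
$$\limsup_{N\to\infty}f_2(\hat x_j(N))\le\frac{1+\Gamma}2\,\Lambda_m(\theta)^2\min f_2\qquad(j=1,\dots,n).$$

**Remark 6.1.** The constant-angle estimate of [1] for $X_0=\emptyset$ assumes strong convexity of $f_2$ and depends on the sizes of the sets. The factors above depend on neither the sets nor the network. For $\rho(r)=r$, no finite factor holds over all instances: in the proof of Theorem 5.1(ii) the minimum is zero, while the averages stay away from $X_0$.

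**Remark 6.2.** For $m=2$, the proofs of the inequalities in Theorems 4.2 and 6.1 also cover $\theta=\pi/2$, where (5) gives $\Lambda_2=\pi$. So in the plane, uniformly random visible directions minimize the sum of distances to within the factor $\pi$.

Both upper bounds follow from one lemma.

**Lemma 6.1.** *Suppose A1, A2 and (4) hold, the graphs are undirected, and the gain is as in Lemma 4.2. Suppose that for some $s\in\{1,2\}$, $c,R>0$ and $z\in\mathbb R^m$,*
$$\langle\mathbb E_kv_{i,k},z-x_i(k)\rangle\ge c\big(d_{i,k}^s-R|z|_{X_i}^s\big)\qquad\text{for all }i,k.\tag{12}$$
*Then $\limsup_N f_s(\hat x_j(N))\le Rf_s(z)$ almost surely.*

*Proof.* By Lemma 4.2, the states and inputs are bounded. By (9), $\sum\varepsilon_k<\infty$, and so $H_k\to0$. The martingale
$$\sum_{k\le N}\alpha_k\sum_i\langle v_{i,k}-\mathbb E_kv_{i,k},z-x_i(k)\rangle$$
is bounded in $L^2$ and hence converges almost surely. Summing (8), with $p_{i,k}=1/n$, and using (12), we obtain almost surely
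$$\sup_N\sum_{k\le N}\alpha_k\Big(\sum_id_{i,k}^s-Rf_s(z)\Big)<\infty.$$
Also $f_s(x_j(k))-\sum_id_{i,k}^s\to0$. Divide by $\sum_{k\le N}\alpha_k$ and use the convexity of $f_s$. $\square$

Note that (12) holds trivially when $d_{i,k}=0$.

*Proof of Theorem 6.1.* By (6), condition (12) holds with $s=1$, $c=1/\Lambda$ and $R=\Lambda$. Taking $z$ to be a minimizer of $f_1$ gives the upper bound.

For optimality, Theorem 4.2 and Lemma 4.1 give a smooth body $K\not\ni0$ and a point $z\in K$ with
$$0<\beta:=\langle F_K(0),z\rangle<d/\Lambda',\qquad d=|0|_K.$$
Choose positive integers $a,b$ with $\Lambda'|z|/d<a/b<|z|/\beta$. Let $K'$ be the ball with center $-\eta z$ and radius $\eta^2$. As $\eta\to0$, we have $\langle F_{K'}(0),z\rangle\to-|z|$ and $|z|_{K'}\to|z|$. So for small $\eta$, and after decreasing $\varepsilon$, the ball $K'$ avoids $K\cup\{0\}$ and
$$a\beta+b\langle F_{K'}(0),z\rangle<0,\qquad a(d-\varepsilon)>\Lambda'b|z|_{K'}.$$
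Apply Lemma 4.4 to $a$ copies of $K$ and $b$ copies of $K'$. The added bodies contain $z$, so $\min f_1\le f_1(z)=b|z|_{K'}$. With probability at least $1-\varepsilon$, we have $|\hat x_j(N)|\le\varepsilon$ for all $N$, and then $f_1(\hat x_j(N))\ge a(d-\varepsilon)$. $\square$

*Proof of Theorem 6.2.* Let $z$ minimize $f_2$. Write $d=d_{i,k}>0$, $a=\Lambda|z|_{X_i}$ and $\bar g=\mathbb E_kg_{i,k}\in[d,\Gamma d]$. Conditional independence and (6) give
$$\Lambda\langle\mathbb E_kv_{i,k},z-x_i(k)\rangle\ge\bar g(d-a)=d(d-a)+(\bar g-d)(d-a)\ge\frac{d^2-a^2}2-\frac{(\Gamma-1)a^2}4.$$
This is (12) with $s=2$, $c=1/(2\Lambda)$ and $R=(1+\Gamma)\Lambda^2/2$. $\square$

## 7 Fixed Stepsize and Approximate Angle

A decoupled gain becomes small near the set. In the nonempty intersection case, the stepsize therefore need not vanish either.

**Theorem 7.1.** *Suppose A1 and A2 hold, $X_0\ne\emptyset$, $q\equiv1$ and $0<\theta<\pi/2$. With a decoupled gain, system (3) solves CIP whenever*
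$$\sum_k\alpha_k=\infty,\qquad\alpha_k\le\bar\alpha:=\frac{\delta}{nC_1\Gamma^2\Lambda}.$$
*In particular, every constant stepsize in $(0,\bar\alpha]$ works, and $\bar\alpha$ does not depend on the sets.*

*Proof.* Let $z\in X_0$. Theorem 4.2 and Definition 3.2 give
$$\langle\mathbb E_kv_{i,k},z-x_i(k)\rangle\ge d_{i,k}^2/\Lambda,\qquad\mathbb E_kV_k^2\le n\Gamma^2\sum_id_{i,k}^2.$$
Put $S_N=\sum_{k\le N}\alpha_k\sum_i\mathbb Ed_{i,k}^2$, which is finite for each $N$. Taking expectations in (8) and (9) yields
$$\frac{2\delta}\Lambda S_N\le|y_0-z|^2+C_0+nC_1\Gamma^2\bar\alpha\,S_N=|y_0-z|^2+C_0+\frac\delta\Lambda S_N.$$
Thus $\sup_NS_N<\infty$, and so $\sum\alpha_k^2\mathbb EV_k^2<\infty$. Apply Lemma 5.1 with $\psi_{i,z}(x)=|x|_{X_i}^2/\Lambda$. $\square$

## 8 Examples

(i) *The bias of the sampled point.* Let $m=2$, $\theta=\pi/4$, $q\equiv1$, $x=0$ and
$$K=\{y:\ y_1\ge1,\ y_1+y_2/2\ge1,\ |y|\le12\}.$$
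The bearing is $u=(\cos s,\sin s)$ with $s$ uniform on $[-\pi/4,\pi/4]$. The range is $1/\cos s$ for $s\ge0$ and $1/(\cos s+\frac12\sin s)$ for $s<0$. Integration gives
$$\mathbb E[r(u)u]=\Big(\frac9{10}+\frac{6\ln2}{5\pi},\ \frac15-\frac{7\ln2}{5\pi}\Big)\approx(1.165,-0.109),\qquad\mathbb Eu=\Big(\frac{2\sqrt2}\pi,0\Big).$$
The mean pull towards the sampled point leads away from $(1,11)\in K$. The mean bearing makes an acute angle with every vector in $K$.

(ii) *Values of the optimal ratio.* Formula (5) gives $\Lambda_3(\theta)=1/\cos\theta$ and the following values.

| $\theta$ | $\Lambda_2$ | $\Lambda_3$ | $\Lambda_4$ |
|---|---|---|---|
| $\pi/6$ | 1.07 | 1.15 | 1.28 |
| $\pi/4$ | 1.18 | 1.41 | 1.82 |
| $\pi/3$ | 1.36 | 2.00 | 3.42 |

For $m\ge3$, we have $\Lambda_m(\theta)=1+\frac{2m-3}6\theta^2+O(\theta^4)$ as $\theta\to0$.

## 9 Conclusions

Random bearing errors need not vanish for a network to find a point of the intersection. Among range gains, the ones that succeed on all instances were shown to be exactly the nonincreasing ones. For the unit gain, the exact approximation ratio for the sum of distances was found in every dimension. Decoupled gains were shown to approximate SDOP and to allow a constant stepsize for CIP. The factor in Theorem 6.2 is not claimed to be optimal, and we do not know whether the bounds of Section 6 hold without averaging in time.

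## Appendix

**Proof of Lemma 3.1.** Take $x=0$ and $d=|0|_K$. Every range lies in $[d,d+\operatorname{diam}K]$, so only the second moment needs proof.

The chart $u\mapsto y=u/\langle u,\nu\rangle$ maps $D$ onto an $(m-1)$-dimensional convex set $D'\ni\nu$, on which $|y|\le1/\cos\theta$. The density of $y$ is proportional to $|y|^{-m}$, which decreases with $|y-\nu|$.

Let $t>1$ and $D'_t=t^{-1}\nu+(1-t^{-1})D'$. Since $d\nu\in K$, relation (2) shows that the range in the direction of any point of $D_t'$ is at most $td/\cos\theta$. By the monotonicity of the density, $D'_t$ has probability at least $(1-1/t)^{m-1}$. Hence
$$\mathbb P\big(r(u)>td/\cos\theta\big)\le\min\{1,(m-1)/t\}\qquad(t>0).$$
The minimum $g$ of three independent ranges therefore satisfies
$$\mathbb Eg^2\le\frac{d^2}{\cos^2\theta}\int_0^\infty2t\min\{1,(m-1)/t\}^3\,dt=\frac{3(m-1)^2d^2}{\cos^2\theta}.\qquad\square$$

**Proof of Lemma 4.1.** Let $(K',x')\to(K,x)$. The exact bearings converge. A ray that misses $K$ has positive distance from it, so the parallel ray from $x'$ eventually misses $K'$.

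If $u$ is interior to $C$, the ray meets $\operatorname{int}K$. Then $x+su\in\operatorname{int}K$ for $s$ slightly larger than $r(u)$. So the perturbed ray eventually meets $K'$, and its range has upper limit at most $r(u)$. The lower limit is at least $r(u)$ because $K$ is closed.

The boundaries of $C$ and of the cap have measure zero. Dominated convergence now applies to $\int_Dq\,\rho(r(u))\,u\,du$ and to the positive normalizing constant $\int_Dq\,du$. $\square$

**Proof of Theorem 4.2.** Take $x=0$, $w=z/|z|$ and $\ell=m-2$. By (1), it suffices to show $\langle\mathbb Eu,w\rangle\ge\langle\nu,w\rangle/\Lambda$.

*Step (i): reduction to meridians.* Write $u=\cos s\,w+\sin s\,\xi$, with $s\in[0,\pi]$ and $\xi$ a unit vector in $w^\perp$. Then $du=\sin^\ell s\,ds\,d\xi$. Put
$$\mu(a,b)=\frac{\int_a^b\cos s\,\sin^\ell s\,ds}{\int_a^b\sin^\ell s\,ds}.$$
For fixed $\xi$, we have $\langle u,\nu\rangle=A\cos(s-s_0)$, where $0<A\le1$, $|s_0|<\pi/2$ and $A\cos s_0=\langle\nu,w\rangle$.

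We may ignore meridians that meet $D$ in at most one point. Each remaining meridian meets the cap $\{\angle(u,\nu)\le\theta\}$ in the interval $[(s_0-\beta)_+,s_0+\beta]$. Here $\cos\beta=\cos\theta/A$, $0<\beta\le\theta$ and $s_0>-\beta$.

Since $w\in C$ and $C$ is convex, the meridian meets $C$ in an interval starting at $s=0$. Intersecting with $C$ therefore removes only the largest values of $s$, which can only raise the mean of $\cos s$. As $\cos s_0\ge\langle\nu,w\rangle$, it suffices to prove
$$\mu\big((s_0-\beta)_+,s_0+\beta\big)\ge\cos s_0/\Lambda_m(\theta).\tag{13}$$

*Step (ii): $m=2$.* Here $A=1$ and $\beta=\theta$. If $|s_0|<\theta$, the left side of (13) is
$$\frac{\sin(\theta+s_0)}{\theta+s_0}\ge\frac{\sin(\theta+|s_0|)}{\theta+|s_0|}\ge\frac{\cos s_0}{\Lambda_2(\theta)}.$$
If $s_0\ge\theta$, it equals $\cos s_0\sin\theta/\theta$. Letting $\gamma\to\theta$ in (5) shows $\Lambda_2(\theta)\ge\theta/\sin\theta$, so (13) holds.

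*Step (iii): $m\ge3$ and $s_0\ge\beta$.* In the denominator of $\mu$, expand $\sin^\ell(s_0+t)$ by the binomial theorem. The numerator equals
$$\frac{\sin^{\ell+1}(s_0+\beta)-\sin^{\ell+1}(s_0-\beta)}{\ell+1}=\cos s_0\int_{-\sin\beta}^{\sin\beta}(\sin s_0\cos\beta+y\cos s_0)^\ell\,dy,$$
and we expand it in the same way. Odd terms cancel, leaving
$$\frac{\mu(s_0-\beta,s_0+\beta)}{\cos s_0}=\frac{\sum_jb_jJ_j}{\sum_jb_jI_j}.\tag{14}$$
The sums run over even $j$ with $0\le j\le\ell$, and
$$b_j=\binom\ell j\sin^{\ell-j}s_0\cos^js_0,\qquad I_j=\int_0^\beta\cos^{\ell-j}t\,\sin^jt\,dt,\qquad J_j=\frac{\cos^{\ell-j}\beta\,\sin^{j+1}\beta}{j+1}.$$

Substitute $\sin t=y\sin\beta$, and put
$$\omega(y)=\frac{\cos t}{\cos\beta}=\sqrt{1+(1-y^2)\tan^2\beta}.$$
This function is decreasing and at least $1$ on $[0,1]$. Therefore
$$\cos\beta\,\frac{I_j}{J_j}=\int_0^1(j+1)y^j\omega^{\ell-1-j}\,dy\le\int_0^1(j+1)y^j\omega^{\ell-1}\,dy\le\int_0^1\omega^{\ell-1}\,dy=\cos\beta\,\Lambda_m(\beta).$$
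The second inequality is Chebyshev's integral inequality, which applies because $\ell\ge1$. The last equality is the case $j=0$ of the first.

So (14) is at least $1/\Lambda_m(\beta)$. The last integral also shows that $\cos\beta\,\Lambda_m(\beta)$, and hence $\Lambda_m(\beta)$, is nondecreasing in $\beta$. This proves (13).

*Step (iv): $m\ge3$ and $|s_0|<\beta$.* Put $\beta'=(s_0+\beta)/2\in(0,\beta)$. Apply the estimate of Step (iii) with center and half-length both equal to $\beta'$. Since $\cos^2\beta'\ge\cos s_0\cos\beta$,
$$\mu(0,2\beta')\ge\frac{\cos^2\beta'}{\cos\beta'\,\Lambda_m(\beta')}\ge\frac{\cos s_0\cos\beta}{\cos\beta\,\Lambda_m(\beta)}\ge\frac{\cos s_0}{\Lambda_m(\theta)}.$$

*Step (v): optimality.* Fix orthonormal vectors $w,\xi_0$ and an angle $\gamma\in(0,\pi/2)$. Let $\nu=\cos\gamma\,w+\sin\gamma\,\xi_0$. For small $\eta>0$, define the convex wedge
$$U_\eta=\{aw+b\xi:\ a\in\mathbb R,\ b\ge0,\ \xi\perp w,\ |\xi|=1,\ \angle(\xi,\xi_0)\le\eta\}.$$
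For large $R$, let $K=\{y\in U_\eta:\langle y,\nu\rangle\ge1,\ |y|\le R\}$. Then $P_K(0)=\nu$, $|0|_K=1$ and $z=w/\cos\gamma\in K$. The set $D$ is the intersection of $U_\eta$ with the cap. At $\xi=\xi_0$ we have $A=1$ and $s_0=\gamma$, so
$$\lim_{\eta\to0}\langle\mathbb Eu,z\rangle=\frac{\mu\big((\gamma-\theta)_+,\gamma+\theta\big)}{\cos\gamma}.$$
For $m=2$, the infimum of this expression over $0<\gamma<\theta$ is $1/\Lambda_2(\theta)$. For $m\ge3$, let $\gamma\to\pi/2$ in (14). Only the term $j=0$ survives, and the limit is $J_0/I_0=1/\Lambda_m(\theta)$. $\square$
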